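# An Exact Separation Between Data Poisoning and Byzantine Gradient Attacks Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Farhadkhani, Guerraoui, Hoang and Villemaud (2022) showed that, in convex personalized federated learning with PAC guarantees, data poisoning can do whatever a converging Byzantine gradient attack does. We show that, under $\ell_2^2$ regularization, this equivalence ends where convexity does. It fails for every non-convex local loss, once enough honest users share that loss. We then measure the gap for linear regression and classification written as two-layer linear networks, which keep their PAC guarantees. With weight decay $\nu$ and regularization weight $\lambda$, a fraction $\alpha$ of poisoners with unlimited data can raise the average residual of the honest predictors to at most

$$\Gamma(\alpha)=2\sqrt{\nu(\nu+\lambda)\,\frac{\nu+\alpha\lambda}{\nu+(1-\alpha)\lambda}},$$

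and this value is attained for least squares. A single gradient attacker gets arbitrarily close to $\Gamma(1)$, and the ratio between the two is unbounded. We also prove separations for poisoners who rewrite their data at every iteration, and for wide ReLU networks of any depth.

## 1 Introduction

Systems that learn from their users must expect some of these users to lie. A *data poisoner* fabricates a dataset and then follows the protocol. A *Byzantine* user sends any gradient to the server. The first attack is much easier to mount, so it matters whether the second is more dangerous.

Farhadkhani et al. (2022) found that it is not, in personalized federated learning with convex losses. They assume *local PAC\* learning*: a user who provides enough data recovers their preferred model. A target can then be reached by a converging gradient attack if and only if it can be approached by data poisoning. Under $\ell_2^2$ regularization, a single user of either kind controls the global model.

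Their theory covers neural networks only when all layers but the last are frozen. They point out that symmetries make the preferred parameters of a network ill-defined, and that their PAC* notion could be restated for the function it computes. Would the equivalence survive this change? We show that it does not, even when the computed functions remain linear.

**Contributions.** Our main result concerns two-layer linear networks, which are locally PAC* learning at the level of functions. We determine the worst-case harm of each attack on the honest users' personalized predictors (Theorem 1). One gradient attacker does more harm than any fraction $\alpha<1$ of poisoners. In a simple estimation problem with $N$ users, one poisoner biases the average honest predictor by $O(1/\sqrt N)$, whereas one gradient attacker biases every honest predictor by $2\sqrt N$.

The gap does not come from assuming that poisoned training finds a global minimum: we prove that federated gradient descent finds one from every full-rank initialization (Theorem 2). Nor does it come only from adaptivity. Poisoners who change their data at each iteration remain limited, unless they make the model diverge exponentially fast (Theorem 3).

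Finally, we show that the equivalence extends to no non-convex loss (Theorem 4), and we separate the two attacks for deep ReLU networks (Theorem 5).

**Related work.** Farhadkhani et al. (2024) proved that Byzantine-robust methods reach the best error achievable under data poisoning, for smooth Polyak–Łojasiewicz losses. Bouaziz et al. (2024) asked whether poisoning can match gradient attacks in non-convex settings, and gave positive empirical evidence with poisons recomputed at each iteration. Boudou et al. (2026) separated the two threats through the stability of a robust aggregation rule, with a lower bound that uses at least a third of the workers. Lu et al. (2023) derived first-order limits on model-targeted poisoning with a bounded amount of data. Theorem 1 differs from these results in that it needs only one Byzantine user, involves no robust aggregation, and allows unlimited poisoned data.

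We build on several known ideas. Testing optimality with an unused neuron comes from Burer and Monteiro (2005), Bach et al. (2008) and Haeffele and Vidal (2017); see also Ciliberto et al. (2017). Weight decay on two layers acts as a norm on functions (Neyshabur et al., 2015), including in multi-task learning (Lippl and Lindsey, 2023), and norm penalties resist outlier tasks (Duan and Wang, 2023). Together, these facts explain why poisoning is weak here. Our determinant argument resembles one used for Wasserstein barycenters by Álvarez-Esteban et al. (2016).

**Structure of the paper.** Section 2 recalls the framework. Section 3 presents the separation for two-layer linear networks. Section 4 treats general non-convex losses and ReLU networks, and Section 5 concludes. The Appendix contains complete proofs.

## 2 The Personalized Learning Framework

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Each user $n\in[N]$ has a continuous local loss $\mathcal L_n:\mathbb R^d\to[0,\infty)$, determined by their dataset. Given $\lambda>0$, the global model $\rho$ and the local models $\theta_n$ are trained to minimize

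$$\mathrm{Loss}(\rho,\vec\theta)=\sum_{n}\mathcal L_n(\theta_n)+\lambda\sum_n\|\theta_n-\rho\|^2. \tag{1}$$

At any minimum, $\rho$ is the average of the $\theta_n$. There are $H\ge1$ honest users, indexed by $h$, and $F=N-H$ strategic users, indexed by $s$. We set $\alpha=F/N$ and $\beta=H/N$.

### 2.1 Training and Attacks

A *local solution* of user $n$ at $\rho$ is a minimizer of $\mathcal L_n(\theta)+\lambda\|\theta-\rho\|^2$. As in Dinh et al. (2020), at iteration $t$ each user computes a local solution $\theta_n^t$ at $\rho^t$ and reports $g_n^t=2\lambda(\rho^t-\theta_n^t)$. The server sets $\rho^{t+1}=\rho^t-\eta\sum_n g_n^t$.

- **Data poisoning.** The strategic users choose arbitrary finite datasets, with full knowledge of the honest data, and follow the protocol. As in Farhadkhani et al. (2022), the outcome is a global minimum of (1).
- **Gradient attack.** A single strategic user reports arbitrary vectors $g_s^t$. The attack is *converging* if these vectors converge.

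### 2.2 The Counter-Gradient Attack Without Convexity

Given a target $\rho^\dagger$, the counter-gradient attack (CGA) of Farhadkhani et al. (2022) reports

$$g_s^t=\frac{\rho^t-\rho^\dagger}{\eta}-\sum_h g_h^{t-1}.$$

The sum is taken to be zero at $t=0$. Afterwards, it can be read off the server's last update.

We call $\rho^\dagger$ *regular* if there is $K$ such that $\|\theta-\theta^\dagger\|\le K\|\rho-\rho^\dagger\|$ for every honest user, every $\rho$, and all local solutions $\theta$ at $\rho$ and $\theta^\dagger$ at $\rho^\dagger$.

**Lemma 1.** *Almost every target is regular. If $\rho^\dagger$ is regular and $\eta<1/(4\lambda H(1+K))$, then CGA is converging and $\rho^t\to\rho^\dagger$ from any initialization. Moreover, each honest local model converges to its local solution at $\rho^\dagger$.*

Gradient attacks thus remain effective without convexity. The question is whether data poisoning does too.

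## 3 The Separation Between Data Poisoning and Gradient Attacks

Consider a two-layer linear network with $p$ inputs, $q$ outputs and $k>p+q$ hidden neurons. Its parameter $\theta=(U;V)\in\mathbb R^{(q+p)\times k}$ stacks the output weights $U$ on the input weights $V$, with one column per neuron. Its *predictor* is $M(\theta)=UV^\top$. Given $\nu>0$, the local loss is

$$\mathcal L_n(\theta)=\nu\|\theta\|^2+E_n(M(\theta)),\qquad E_n(M)=\sum_{(x,y)\in\mathcal D_n}\ell(Mx,y).$$

We assume that $\ell(\cdot,y)$ is convex and nonnegative, with a Lipschitz gradient. This covers least squares, where $\ell(z,y)=\frac12\|z-y\|^2$, as well as logistic and softmax regression. Only the parameterization differs from the examples of Farhadkhani et al. (2022).

Let $M_n=M(\theta_n)$. We measure the harm to user $n$ by the *residual* $G_n=\nabla E_n(M_n)$, and we set $\bar G=\frac1H\sum_hG_h$. For least squares with $\sum xx^\top=\mathcal I\cdot I$, the matrix $G_h/\mathcal I$ is the difference between $M_h$ and the user's own least squares fit. We write $\Gamma$ for the increasing function displayed in the abstract, so that $\Gamma(0)=2\nu$ and $\Gamma(1)=2(\nu+\lambda)$.

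**Theorem 1 (Separation between gradient attacks and data poisoning).**

1. *For any datasets, every global minimum of (1) satisfies*
$$\|\bar G\|_{\rm op}\le\Gamma(\alpha)\qquad\text{and}\qquad\Big\|\frac1N\sum_nG_nG_n^\top\Big\|_{\rm op}\le4\nu(\nu+\lambda).$$
2. *For least squares, the first bound is attained for all $p,q,H,F\ge1$. Suppose further that $p=q$, that $F\ge2$, and that the honest users share a strongly convex loss $E$. Then the predictors that poisoning can impose on all of them are exactly those with $\|\nabla E(M)\|_{\rm op}\le\Gamma(\alpha)$.*
3. *Under any gradient attack, $\|G_h\|_{\rm op}\le\Gamma(1)$. If the honest users share a loss $E$, then every $M$ with $\|\nabla E(M)\|_{\rm op}<\Gamma(1)$ is their predictor at some regular target.*
4. *Suppose that the honest losses $E_h$ are strongly convex, and possibly all different. For any unit vectors $u,v$ and any $\varepsilon>0$, there is a regular target at which $u^\top G_hv\ge\Gamma(1)-\varepsilon$ for every $h$.*

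For fixed $\alpha<1$, the ratio $\Gamma(1)/\Gamma(\alpha)$ tends to infinity with $\lambda/\nu$.

For instance, suppose that the honest users share a binary logistic loss on $\mathcal I$ inputs of norm at most one, and that $\lambda\ge\mathcal I$. Then $\|\nabla E\|_{\rm op}<\Gamma(1)$ everywhere, so CGA can impose *any* predictor. Poisoning can only impose predictors whose gradient has norm at most $\Gamma(\alpha)$, which vanishes as $\nu\to0$.

We now outline the proof, which is given in Appendices B and C.

### 3.1 Local Solutions and Global Minima

Let $c=\nu+\lambda$, and define

$$J(G)=\frac12\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad B_n=cI+J(G_n).$$

Then $\langle\theta,J(G)\theta\rangle=\langle G,M(\theta)\rangle$. The nonzero eigenvalues of $J(G)$ are $\pm\sigma_i/2$, where the $\sigma_i$ are the nonzero singular values of $G$. Hence $B_n\succeq0$ if and only if $\|G_n\|_{\rm op}\le\Gamma(1)$.

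**Lemma 2 (Local solutions).** *The model $\theta_n$ is a local solution at $\rho$ if and only if $B_n\theta_n=\lambda\rho$ and $B_n\succeq0$. If $\theta_n$ and $\theta_n'$ are local solutions at $\rho$ and $\rho'$, and $\delta=\theta_n-\theta_n'$, then*

$$\langle G_n-G_n',M_n-M_n'\rangle+\langle\delta,(B_n+B_n')\delta\rangle=2\lambda\langle\delta,\rho-\rho'\rangle. \tag{2}$$

*In particular, $G_n$ is determined by $\rho$, and depends continuously on it.*

**Lemma 3 (Global minima).** *A point is a global minimum of (1) if and only if it is stationary and*

$$Q(z_0,\dots,z_N)=\sum_n\Big(z_n^\top J(G_n)z_n+\nu\|z_n\|^2+\lambda\|z_n-z_0\|^2\Big)$$

*is nonnegative for all $z_0,\dots,z_N\in\mathbb R^{q+p}$. When every $B_n$ is positive definite, $Q\ge0$ if and only if $S=\frac\lambda N\sum_nB_n^{-1}\preceq I$.*

*Sketch of proof of Theorem 1.* Every global minimum has a hidden direction that no user uses. The honest users could jointly place a new neuron there. If the poisoners copy part of its input weights and keep zero output weights, their predictions do not change, so their data cannot oppose the move. This move lowers the loss whenever $\|\bar G\|_{\rm op}>\Gamma(\alpha)$. A gradient attacker instead holds $\rho$ fixed, so each honest user must pay for the new neuron alone. This is only worthwhile beyond $\Gamma(1)$. For tightness, we design poisoned data such that $S\preceq I$ and $S\rho=\rho$. ∎

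Take $\varepsilon<\Gamma(1)-\Gamma(\alpha)$ in part 4. Since the residuals are continuous in $\rho$, a whole neighborhood of the resulting target is out of reach of poisoning. So the conclusion of Theorem 1 of Farhadkhani et al. (2022) fails, even approximately.

### 3.2 Convergence Under Data Poisoning

Since (1) is not convex, poisoners might hope to trap training at a point that is not a global minimum. They cannot. In this subsection, we assume that $\gamma=2\lambda N\eta$ lies in $(0,1]$, and that $\rho^0$ has rank $p+q$. The latter holds almost surely for a Gaussian initialization.

**Theorem 2.** *For any datasets, if $\rho^t$ converges, then $(\rho^t,\vec\theta^{\,t})$ converges to a global minimum of (1). For least squares, logistic and softmax regression, $\rho^t$ always converges.*

Poisoners might also change their data during training, as in Bouaziz et al. (2024). Let $\operatorname{vol}(\rho)=\det(\rho\rho^\top)^{1/2}$.

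**Theorem 3 (Adaptive poisoning).** *Suppose that the strategic users choose new datasets at every iteration. Then, for every $\tau\ge1$,*

$$\frac1{\tau H}\sum_{t<\tau}\sum_h\|G_h^t\|^2\le\frac{\Gamma(1)^2}{\beta}\left(\frac{(p+q)\nu}{\lambda}+\frac1{\gamma\tau}\log\frac{\operatorname{vol}(\rho^\tau)}{\operatorname{vol}(\rho^0)}\right).$$

*Sketch of proof.* Whatever the data, each iteration multiplies $\rho^t$ by a positive definite matrix. Near a limit that is not a global minimum, these matrices expand some direction, which gives Theorem 2. Their determinants are large when the residuals are large, which gives Theorem 3. See Appendix D. ∎

If the model grows subexponentially, the long-run root mean square residual is thus at most $\Gamma(1)\sqrt{(p+q)\nu/(\beta\lambda)}$. By contrast, CGA approaches $\Gamma(1)$ with a converging model.

### 3.3 Local PAC* Learning and Collaboration

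The separation is not due to a failure of learning. The next result covers the data distributions of Theorems 2 and 3 of Farhadkhani et al. (2022).

**Proposition 1 (Local PAC\* learning of predictors).** *Suppose that user $h$ draws i.i.d. data, and that $M\mapsto\mathbb E\,\ell(Mx,y)$ is finite and has a unique minimizer $M_h^\dagger$. For every $\varepsilon>0$, with probability tending to one as the dataset grows, all local solutions at all $\rho$ satisfy $\|M_h-M_h^\dagger\|\le\varepsilon$.*

Nor does the separation require a regime in which users ignore each other.

**Proposition 2.** *Let $p=q=1$, $\nu=N^{-1/2}$ and $\lambda=N^{1/2}$. Let $E_h(M)=\frac12(M-y_h)^2$ with $|y_h|\le1$, and let $\bar y$ be the average of the $y_h$.*

1. *Without attackers, every user learns $M_h=\bar y+O(N^{-1/2})$.*
2. *With $F$ poisoners, $\big|\frac1H\sum_hM_h-\bar y\big|\le2\sqrt{(1+\frac1N)\frac{F+1}{H+1}}$.*
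3. *One gradient attacker can force $M_h\ge y_h+2\sqrt N$ for every $h$.*

Both propositions are proved in Appendix E.

## 4 Other Non-Convex Learning Systems

### 4.1 Convexity Is Necessary

The next theorem holds whether or not the system is locally PAC* learning.

**Theorem 4.** *Let $\mathcal L:\mathbb R^d\to[0,\infty)$ be continuous and not convex. There are $\alpha_0>0$ and an open ball $\mathcal B$, depending only on $\mathcal L$ and $\lambda$, with the following property. If all honest users have local loss $\mathcal L$ and $\alpha\le\alpha_0$, then no global minimum of (1) has $\rho\in\mathcal B$, whatever the local losses of the strategic users.*

By Lemma 1, one gradient attacker can reach almost every point of $\mathcal B$.

*Sketch of proof.* Moving all honest users together shows that $\mathcal L$ is supported from below, at their local model, by a paraboloid of curvature $-2\lambda\alpha$. As $\alpha\to0$, only the points where $\mathcal L$ meets its convex envelope remain. See Appendix F. ∎

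### 4.2 The Case of Deep ReLU Networks

Let $f_\theta(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x))$ be a real-valued ReLU network of depth $D\ge2$, with hidden layers of width $k$. All inputs have last coordinate $1$. The local loss is

$$\mathcal L_n(\theta)=\nu\|\theta\|^2+\frac12\sum_{(x,y)\in\mathcal D_n}(f_\theta(x)-y)^2.$$

Let $m$ be the total number of data points, including the poisoned ones.

**Theorem 5.** *Assume that the honest inputs are pairwise distinct and that $k\ge m^{D-1}+m$. Then every global minimum of (1) satisfies*

$$\sum_h\sum_{(x,y)\in\mathcal D_h}(f_{\theta_h}(x)-y)^2\le C\,\frac\nu\beta\,(\nu+\alpha\lambda)^{1/(D-1)},$$

*where $C$ depends only on $D$, $H$ and the honest inputs. On the other hand, for all $k,\nu,\lambda$, there is a regular target at which every honest network computes the zero function.*

*Sketch of proof.* Any global minimum can be pruned without changing its training predictions. The honest users could then fit their errors with the freed neurons. The gradient attacker instead keeps every first-layer neuron inactive. See Appendix G. ∎

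## 5 Conclusion

Under $\ell_2^2$ regularization, convexity cannot be removed from the equivalence between data poisoning and gradient attacks. Merely factoring a linear model caps the harm of poisoning at $\Gamma(\alpha)$, while one Byzantine user approaches $\Gamma(1)$. A non-convex system that withstands every poisoned dataset may therefore still be unsafe against a single compromised machine.

These results should not be read as a complete defense. They assume exact local solutions. They bound the residuals of the personalized predictors, and guarantee neither the accuracy of $M(\rho)$ nor that the gains of collaboration survive poisoning. Theorem 5 concerns only the training error at global minima, and its width grows with the amount of poisoned data. We leave open the dynamics of ReLU networks, as well as $\ell_2$ and smooth-$\ell_2$ regularization.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
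- Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., and Matrán, C. A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.*, 2016.
- Bach, F., Mairal, J., and Ponce, J. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
- Bouaziz, W., El-Mhamdi, E.-M., and Usunier, N. Inverting gradient attacks makes powerful data poisoning. arXiv:2410.21453, 2024.
- Boudou, T., Le Bars, B., Gupta, N., and Bellet, A. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. *ICML*, 2026.
- Burer, S. and Monteiro, R. D. C. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- Ciliberto, C., Stamos, D., and Pontil, M. Reexamining low rank matrix factorization for trace norm regularization. arXiv:1706.08934, 2017.
- Dinh, C. T., Tran, N. H., and Nguyen, T. D. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.
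- Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.
- Farhadkhani, S., Guerraoui, R., Hoang, L.-N., and Villemaud, O. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.
- Farhadkhani, S., Guerraoui, R., Gupta, N., and Pinot, R. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
- Haeffele, B. D. and Vidal, R. Global optimality in neural network training. *CVPR*, 2017.
- Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- Lippl, S. and Lindsey, J. Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. arXiv:2310.02396, 2023.
- Lu, Y., Kamath, G., and Yu, Y. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 1976.
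- Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Rosset, S., Swirszcz, G., Srebro, N., and Zhu, J. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.
- Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

# Appendix

## A Convergence of CGA

*Proof of Lemma 1.* Comparing a local solution $\theta$ at $\rho$ with the zero model gives

$$\lambda\|\theta-\rho\|^2\le\mathcal L_h(0)+\lambda\|\rho\|^2.$$

Local solutions thus grow at most linearly in $\rho$. It therefore suffices to check regularity for $\rho$ near $\rho^\dagger$.

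Adding the optimality inequalities of local solutions $\theta$ at $\rho$ and $\theta'$ at $\rho'$ gives $\langle\theta-\theta',\rho-\rho'\rangle\ge0$. So the local solutions form a monotone operator with domain $\mathbb R^d$, which has a maximal monotone extension. By Mignot (1976), at almost every $\rho^\dagger$, such an operator has a single value $\theta^\dagger$, and there is a matrix $A$ such that all its values at $\rho$ equal $\theta^\dagger+A(\rho-\rho^\dagger)+o(\|\rho-\rho^\dagger\|)$. Since there are finitely many users, almost every target is regular.

Now let $\rho^\dagger$ be regular. Let $g^t=\sum_hg_h^t$, let $g^\dagger$ be the corresponding sum at $\rho^\dagger$, and let $e_t=\|\rho^t-\rho^\dagger\|$. Then $\|g^t-g^\dagger\|\le K'e_t$, with $K'=2\lambda H(1+K)$. For $t\ge1$, CGA yields $\rho^{t+1}-\rho^\dagger=-\eta(g^t-g^{t-1})$, so

$$e_{t+1}\le\eta K'(e_t+e_{t-1}).$$

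Since $2\eta K'<1$, we get $e_t\to0$. Hence $g_s^t\to-g^\dagger$, and the honest local models converge by regularity. ∎

## B Proofs of the Optimality Conditions

Define $\Delta_n(M')=E_n(M')-E_n(M_n)-\langle G_n,M'-M_n\rangle$. By convexity and smoothness, $\Delta_n(M')$ is nonnegative and is $O(\|M'-M_n\|^2)$.

If $e$ is a unit vector with $\theta_ne=0$, then $M(\theta_n+\varepsilon ze^\top)=M_n+O(\varepsilon^2)$ for every $z\in\mathbb R^{q+p}$. Therefore

$$\Delta_n\big(M(\theta_n+\varepsilon ze^\top)\big)=O(\varepsilon^4). \tag{3}$$

*Proof of Lemma 2.* Up to an additive constant, the local objective at a model $\theta$ is

$$\psi(\theta)=\Delta_n(M(\theta))+\langle\theta,B_n\theta\rangle-2\lambda\langle\rho,\theta\rangle.$$

So $\theta_n$ is stationary if and only if $B_n\theta_n=\lambda\rho$. In that case,

$$\psi(\theta_n+\delta)-\psi(\theta_n)=\Delta_n(M(\theta_n+\delta))+\langle\delta,B_n\delta\rangle.$$

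If $B_n\succeq0$, then $\theta_n$ is a minimizer. Conversely, let $\theta_n$ be a minimizer. Since $k>p+q$, there is a unit vector $e$ with $\theta_ne=0$. Taking $\delta=\varepsilon ze^\top$ and using (3) gives $z^\top B_nz\ge0$ for all $z$.

To obtain (2), substitute $\lambda(\rho-\rho')=B_n\theta_n-B_n'\theta_n'$ and expand:

$$2\lambda\langle\delta,\rho-\rho'\rangle-\langle\delta,(B_n+B_n')\delta\rangle=\langle\theta_n,(B_n-B_n')\theta_n\rangle-\langle\theta_n',(B_n-B_n')\theta_n'\rangle.$$

The right-hand side equals $\langle G_n-G_n',M_n-M_n'\rangle$.

Finally, let $L_n$ be a Lipschitz constant of $\nabla E_n$. Co-coercivity of $\nabla E_n$ and (2) give

$$\|G_n-G_n'\|^2\le L_n\langle G_n-G_n',M_n-M_n'\rangle\le2\lambda L_n\|\delta\|\,\|\rho-\rho'\|.$$

Local solutions are locally bounded, so $G_n$ is a continuous function of $\rho$. ∎

*Proof of Lemma 3.* A point is stationary if and only if $B_n\theta_n=\lambda\rho$ for all $n$ and $\rho=\frac1N\sum_n\theta_n$. The loss minus $\sum_n\Delta_n$ is a quadratic function, whose gradient then also vanishes. Adding $(\delta_0,\dots,\delta_N)$ to a stationary point $(\rho,\vec\theta)$ therefore changes the loss by exactly

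$$\sum_n\Delta_n(M(\theta_n+\delta_n))+\sum_{j=1}^kQ(\delta_0e_j,\dots,\delta_Ne_j), \tag{4}$$

where $(e_j)$ is any orthonormal basis of $\mathbb R^k$. Hence $Q\ge0$ is sufficient.

Conversely, consider a global minimum, and a unit vector $e$ with $\rho e=0$. Replacing a single $\theta_n$ by $\theta_n(I-2ee^\top)$ preserves its predictor, its norm and its distance to $\rho$. The new point is also a global minimum, so $\rho$ is still the average of the local models. This forces $\theta_ne=0$, for every $n$. Taking $\delta_n=\varepsilon z_ne^\top$ in (4) and using (3) gives $Q\ge0$.

If every $B_n$ is positive definite, the minimum of $Q$ over $z_1,\dots,z_N$ is reached at $z_n=\lambda B_n^{-1}z_0$. It equals $N\lambda\,z_0^\top(I-S)z_0$, which proves the last claim. ∎

## C Proof of the Separation

### C.1 The Price of a New Weight

Define

$$a=\nu+\alpha\lambda,\qquad b=\nu+\frac{\alpha\lambda\nu}{\nu+\beta\lambda}=\frac{\nu c}{\nu+\beta\lambda},\qquad\mu=\frac{\beta\lambda}{\nu+\beta\lambda}.$$

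Then $\Gamma(\alpha)=2\sqrt{ab}$.

**Lemma 4.** *Let $w_h=w$ for all honest users and $w_s=\xi w$ for all strategic users, and let $w_0$ be the average of the $w_n$. Then $\sum_n(\nu\|w_n\|^2+\lambda\|w_n-w_0\|^2)$ equals $Ha\|w\|^2$ if $\xi=0$, and $Hb\|w\|^2$ if $\xi=\mu$.*

*Proof.* The sum equals $H\|w\|^2\big(\nu+\frac\alpha\beta\nu\xi^2+\alpha\lambda(1-\xi)^2\big)$. Substitute the two values of $\xi$. ∎

### C.2 Upper Bounds for Data Poisoning

*Proof of Theorem 1, part 1.* Let $u\in\mathbb R^q$ and $v\in\mathbb R^p$ be unit vectors. Set $z_h=(-\sqrt b\,u;\sqrt a\,v)$ and $z_s=(0;\mu\sqrt a\,v)$, and let $z_0$ be the average of the $z_n$. Then $z_s^\top J(G_s)z_s=0$. By Lemmas 3 and 4,

$$0\le Q=-H\sqrt{ab}\;u^\top\bar Gv+2Hab.$$

This gives the first bound. For the second, take $z_0=(u;0)$ and $z_n=(u;-G_n^\top u/(2c))$ for all $n$. Then

$$0\le Q=N\nu-\frac1{4c}\sum_n\|G_n^\top u\|^2.\qquad∎$$

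### C.3 Matching Data Poisoning Attacks

Here $0<\alpha<1$, so $b<a<c$. Let $x^*=\sqrt{ab}/c$, so that $2cx^*=\Gamma(\alpha)$ and $x^*<1$.

**Lemma 5.** *Suppose that $x=x^*$, or that $0\le x\le x^*$ and $F\ge2$. Then there are numbers $\zeta_s\in(-1,1)$ such that, for both choices of sign,*

$$\frac\beta{1\pm x}+\frac1N\sum_s\frac1{1\mp\zeta_s}=\frac c\lambda. \tag{5}$$

*Proof.* Equation (5) says that the average of the $1/(1\mp\zeta_s)$ equals

$$A_\pm=\frac{a\pm cx}{\alpha\lambda(1\pm x)}.$$

Both numbers are positive, because $cx\le\sqrt{ab}<a$. Moreover,

$$\frac1{A_+}+\frac1{A_-}=\frac{2\alpha\lambda(a-cx^2)}{a^2-c^2x^2}.$$

This is at most $2$ if and only if $c(\nu+\beta\lambda)x^2\le a\nu$, that is, $x\le x^*$. Equality holds at $x^*$. Hence $2A_+-1$ and $2A_--1$ are positive, and their product is at least $1$, with equality at $x^*$.

For positive numbers $w_s$, consider the product of the average of the $w_s$ and the average of the $1/w_s$. It equals $1$ when the $w_s$ are equal, and by continuity it takes every value in $[1,\infty)$ when $F\ge2$. After a common rescaling, we can thus make the average of the $w_s^{\pm1}$ equal to $2A_\pm-1$. Set $\zeta_s=(w_s-1)/(w_s+1)$. Then $1/(1\mp\zeta_s)=(1+w_s^{\pm1})/2$, whose average is $A_\pm$. ∎

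*Proof of Theorem 1, part 2.* Let the honest users share a strongly convex loss $E$. Consider a predictor $M$ and a singular value decomposition

$$G_h=\nabla E(M)=2c\sum_{i\le\min(p,q)}x_iu_iv_i^\top.$$

Let $Z$ be the span of the vectors $(u_i;\pm v_i)$. We first show that poisoning imposes $M$ under two conditions: each $x_i$ satisfies the hypothesis of Lemma 5, and $M=M(\theta)$ for some $\theta$ whose columns lie in $Z$.

Let $\zeta_{s,i}$ be given by Lemma 5 for $x_i$. Define $G_s=-2c\sum_i\zeta_{s,i}u_iv_i^\top$, and $B_n=cI+J(G_n)$ for all $n$. The vector $(u_i;\pm v_i)$ is an eigenvector of $B_h$ with eigenvalue $c(1\pm x_i)$, and of $B_s$ with eigenvalue $c(1\mp\zeta_{s,i})$. On $Z^\perp$, all these matrices equal $cI$. They are thus positive definite. By (5), $S=I$ on $Z$, while $S=(\lambda/c)I$ on $Z^\perp$.

Set $\rho=B_h\theta/\lambda$ and $\theta_n=\lambda B_n^{-1}\rho$. Then $\theta_h=\theta$. The columns of $\rho$ lie in $Z$, so the average of the $\theta_n$ is $S\rho=\rho$.

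Give user $s$ the $p$ data points $(x,(M(\theta_s)-G_s)x)$, where $x$ ranges over the standard basis of $\mathbb R^p$. Then $\nabla E_s(M(\theta_s))=G_s$. The point $(\rho,\vec\theta)$ is therefore stationary, and it is a global minimum by Lemma 3. By (4), any other global minimum has $\Delta_h=0$, so its honest predictors also equal $M$.

If $p=q$, then $Z$ is the whole space. For $F\ge2$, the two conditions then hold whenever $\|\nabla E(M)\|_{\rm op}\le\Gamma(\alpha)$. Part 1 gives the converse.

For arbitrary $p,q$ and $F\ge1$, take $E(M)=\frac{\mathcal I}2\|M-\hat M\|^2$, where $\hat M$ has singular value decomposition $\sum_i\sigma_iu_iv_i^\top$. Let $M=\sum_i(\sigma_i+\Gamma(\alpha)/\mathcal I)u_iv_i^\top$. Every $x_i$ then equals $x^*$. We can take for $\theta$ the columns $\sqrt{\sigma_i+\Gamma(\alpha)/\mathcal I}\,(u_i;v_i)$, padded with zeros. So the bound $\Gamma(\alpha)$ is attained. ∎

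### C.4 Gradient Attacks

*Proof of Theorem 1, part 3.* The upper bound is the condition $B_h\succeq0$ of Lemma 2. Suppose now that $\|\nabla E(M)\|_{\rm op}<\Gamma(1)$, so that $B=cI+J(\nabla E(M))$ is positive definite. Choose $\theta$ with $M(\theta)=M$, and set $\rho^\dagger=B\theta/\lambda$. By Lemma 2, $\theta$ is a local solution at $\rho^\dagger$.

For any local solution $\theta'$ at any $\rho'$, equation (2) and convexity give

$$\langle\theta-\theta',B(\theta-\theta')\rangle\le2\lambda\|\theta-\theta'\|\,\|\rho^\dagger-\rho'\|.$$

So $\rho^\dagger$ is regular, with $K=2\lambda\|B^{-1}\|_{\rm op}$. ∎

*Proof of Theorem 1, part 4.* Fix a unit vector $e\in\mathbb R^k$. For each integer $R\ge1$, Lemma 1 provides a regular target $\rho_R$ within distance $1$ of $R\,(u;v)e^\top$. It suffices to show that $u^\top G_hv\to2c$ for each $h$, as $R\to\infty$.

The local solution $\theta_h$ at $\rho_R$ has norm $O(R)$. Its residual is bounded by part 3, so its predictor is bounded by strong convexity. Consider any subsequence along which $\theta_h/R\to(U;V)$ and $G_h\to G$. Passing to the limit in $M_h/R^2$ and in $B_h\theta_h/R=\lambda\rho_R/R$ gives

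$$UV^\top=0,\qquad cU+\tfrac12GV=\lambda ue^\top,\qquad cV+\tfrac12G^\top U=\lambda ve^\top.$$

Multiplying the second equation on the right by $U^\top$ gives $cUU^\top=\lambda u(Ue)^\top$. Hence $U=uw_1^\top$ for some $w_1\in\mathbb R^k$. Likewise $V=vw_2^\top$, and the first equation gives $w_1\perp w_2$.

With $g=u^\top Gv/2$, we obtain

$$cw_1+gw_2=\lambda e=gw_1+cw_2,$$

and so $(c-g)(w_1-w_2)=0$. If $w_1=w_2$, orthogonality forces both to vanish, which contradicts $e\ne0$. Thus $g=c$. ∎

## D Proofs for Federated Gradient Descent

Suppose that $\rho^t$ has rank $p+q$. By Lemma 2, $B_n^t\theta_n^t=\lambda\rho^t$, so $B_n^t$ is invertible, and hence positive definite. Since the spectrum of $J$ is symmetric, we also have $B_n^t\preceq2cI$. The server's update is therefore

$$\rho^{t+1}=A_t\rho^t,\qquad A_t=(1-\gamma)I+\frac\gamma N\sum_n\lambda(B_n^t)^{-1}\succeq\frac\lambda{2c}I. \tag{6}$$

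By induction, every $\rho^t$ has rank $p+q$, and $\operatorname{vol}(\rho^{t+1})=\det(A_t)\operatorname{vol}(\rho^t)$. This holds even if the datasets change with $t$.

### D.1 Adaptive Poisoning

*Proof of Theorem 3.* If the $\sigma_i$ are the singular values of $G_n^t$, then

$$\det B_n^t=c^{p+q}\prod_i\Big(1-\frac{\sigma_i^2}{4c^2}\Big)\le c^{p+q}\exp\Big(-\frac{\|G_n^t\|^2}{4c^2}\Big).$$

By (6) and the concavity of $\log\det$,

$$\log\det A_t\ge\frac\gamma N\sum_n\log\det\big(\lambda(B_n^t)^{-1}\big)\ge\gamma\Big(\frac1{4c^2N}\sum_h\|G_h^t\|^2-(p+q)\log\frac c\lambda\Big).$$

Sum over $t<\tau$, and use $\log(c/\lambda)\le\nu/\lambda$, $4c^2=\Gamma(1)^2$ and $H=\beta N$. ∎

### D.2 Limits Are Global Minima

*Proof of Theorem 2, first claim.* Suppose that $\rho^t\to\rho^\infty$. By Lemma 2, each $B_n^t$ converges to some $B_n^\infty\succeq0$.

If one of these limits were singular, the largest eigenvalue of $A_t$ would tend to infinity, while the others stay above $\lambda/(2c)$. Then $\det A_t\to\infty$ and $\operatorname{vol}(\rho^t)\to\infty$, which is impossible. So all the $B_n^\infty$ are positive definite.

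It follows that $\theta_n^t\to\lambda(B_n^\infty)^{-1}\rho^\infty$ and $A_t\to A=(1-\gamma)I+\gamma S$, where $S$ is evaluated at the limit. By (6), $S\rho^\infty=\rho^\infty$, so the limit is stationary. By Lemma 3, it remains to show that $A\preceq I$.

Suppose not. Let $P$ be the orthogonal projection on the eigenspaces of $A$ with eigenvalues above $1$, and let $1+4\varepsilon$ be the smallest such eigenvalue. Choose $t_0$ such that $\|A_t-A\|_{\rm op}\le\varepsilon$ for $t\ge t_0$. If $\|(I-P)z\|\le\|Pz\|$, then $\|z\|\le2\|Pz\|$. For $t\ge t_0$, we then have

$$\|PA_tz\|\ge(1+2\varepsilon)\|Pz\|\ge\|(I-P)A_tz\|.$$

The cone of such vectors is thus preserved, and $\|Pz\|$ grows geometrically in it. Since $\rho^{t_0}$ has full row rank, some $\rho^{t_0}e$ is a nonzero vector of this cone. Then $\|\rho^te\|\to\infty$, a contradiction. ∎

### D.3 The Global Model Converges

We follow the argument of Absil et al. (2005), with the following inequality of Kurdyka (1998). Let $f>0$ be differentiable on a bounded open set, and definable in an o-minimal structure. Then there are $\varepsilon>0$ and a positive increasing definable $C^1$ function $\Psi$ on $(0,\varepsilon)$ such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<\varepsilon$. We may take $\Psi$ concave, because $\Psi'$ is monotone near $0$, and a bounded $\Psi'$ can be replaced by a constant.

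*Proof of Theorem 2, second claim.* Let $\Phi(\rho)=\min_{\vec\theta}\mathrm{Loss}(\rho,\vec\theta)$. For the three losses considered, $\Phi$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). It is continuous, and $\Phi(\rho)\ge N\nu\lambda\|\rho\|^2/c$.

At full-rank $\rho$, the local solutions $\lambda B_n^{-1}\rho$ are unique and continuous. So $\Phi$ is differentiable there, and $\nabla\Phi(\rho^t)=g^t$, where now $g^t=\sum_ng_n^t$. Keeping the local models fixed gives

$$\Phi(\rho^{t+1})\le\Phi(\rho^t)-\eta\|g^t\|^2+N\lambda\eta^2\|g^t\|^2\le\Phi(\rho^t)-\frac\eta2\|g^t\|^2.$$

Hence $\Phi(\rho^t)$ decreases to a limit $\Phi_\infty$. If this limit is reached, the iterates are constant from then on.

Otherwise, apply Kurdyka's inequality to $f=\Phi-\Phi_\infty$, on the bounded open set of full-rank $\rho$ with $\Phi_\infty<\Phi(\rho)<\Phi(\rho^0)+1$. Write $f_t=f(\rho^t)$. For large $t$,

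$$\Psi(f_t)-\Psi(f_{t+1})\ge\Psi'(f_t)\,\frac\eta2\|g^t\|^2\ge\frac12\|\rho^{t+1}-\rho^t\|.$$

The steps are summable, so $\rho^t$ converges. ∎

## E Proofs of Local PAC* Learning and Collaboration

*Proof of Proposition 1.* Let $\mathcal I$ be the number of data points. Almost surely, $E_h/\mathcal I$ converges to the expected loss on a countable dense set. For convex functions, this implies uniform convergence on compact sets (Rockafellar, 1970, Theorem 10.8).

So there is $\kappa>0$ such that, almost surely for large $\mathcal I$, we have $E_h\ge E_h(M_h^\dagger)+\kappa\mathcal I$ on the sphere of radius $\varepsilon$ around $M_h^\dagger$. By convexity, every $M$ outside this sphere satisfies

$$\langle\nabla E_h(M),M-M_h^\dagger\rangle\ge E_h(M)-E_h(M_h^\dagger)\ge\frac{\kappa\mathcal I}\varepsilon\|M-M_h^\dagger\|.$$

Thus $\|\nabla E_h(M)\|\ge\kappa\mathcal I/\varepsilon$. By Lemma 2, local solutions have $\|G_h\|\le\sqrt p\,\Gamma(1)$, which excludes such $M$ for large $\mathcal I$. ∎

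*Proof of Proposition 2.* Here $G_h=M_h-y_h$. Claims 2 and 3 follow from parts 1 and 4 of Theorem 1, so we prove claim 1.

Comparing a global minimum with the zero models gives $\sum_nG_n^2\le N$. Hence the numbers $x_n=G_n/(2c)$ satisfy $|x_n|\le1/2$ and $\frac1N\sum_nx_n^2\le1/(4N)$.

For $\theta=(U;V)$, write $\theta^\pm=(U\pm V)/2$. Then $M(\theta)=\|\theta^+\|^2-\|\theta^-\|^2$, and stationarity gives $c(1\pm x_n)\theta_n^\pm=\lambda\rho^\pm$.

If $\rho^+$ and $\rho^-$ were both nonzero, averaging over $n$ would give $\frac1N\sum_n(1\pm x_n)^{-1}=c/\lambda=1+1/N$ for both signs. Averaging the two equations would then give

$$\frac1N=\frac1N\sum_n\frac{x_n^2}{1-x_n^2}\le\frac1{3N},$$

which is false. So $M_n=A/(1\pm x_n)^2$, for a number $A$ and a sign that do not depend on $n$.

Some user has $|G_n|\le1$, and thus $|M_n|\le2$. This gives $|A|\le9/2$. For every $n$, it follows that $|M_n|\le18$ and $|x_n|\le10/\sqrt N$, so $M_n=A+O(N^{-1/2})$. Finally, Theorem 1 with $\alpha=0$ gives $|\frac1N\sum_nM_n-\bar y|\le2/\sqrt N$. ∎

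## F Proof That Convexity Is Necessary

*Proof of Theorem 4.* Let $\mathcal P$ be the set of pairs $(\rho,\alpha)\in\mathbb R^d\times[0,1]$ for which some $\theta$ satisfies

$$\mathcal L(\theta+\delta)\ge\mathcal L(\theta)+2\lambda\langle\rho-\theta,\delta\rangle-\lambda\alpha\|\delta\|^2\qquad\text{for all }\delta. \tag{7}$$

Taking $\delta=\rho-\theta$ gives $\lambda\|\rho-\theta\|^2\le\mathcal L(\rho)$. Such $\theta$ are therefore locally bounded, and $\mathcal P$ is closed.

*Global minima lie in $\mathcal P$.* At a global minimum, all honest models are local solutions of the same problem. Replacing one of them by another gives another global minimum, so $\rho$ remains the average of the local models. All honest models thus equal some $\theta$. Adding $\delta$ to them and $\beta\delta$ to $\rho$ changes the loss by

$$H\Big(\mathcal L(\theta+\delta)-\mathcal L(\theta)+2\lambda\langle\theta-\rho,\delta\rangle+\lambda\alpha\|\delta\|^2\Big).$$

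This is nonnegative, so $(\rho,\alpha)\in\mathcal P$.

*Some pair $(\rho^\dagger,0)$ lies outside $\mathcal P$.* Let $\mathcal L^c$ be the largest convex function below $\mathcal L$. It is finite, since $0\le\mathcal L^c\le\mathcal L$. Choose $\theta_0$ with $\mathcal L^c(\theta_0)<\mathcal L(\theta_0)$, and a subgradient $\xi$ of $\mathcal L^c$ at $\theta_0$. Set $\rho^\dagger=\theta_0+\xi/(2\lambda)$.

Suppose that some $\theta$ satisfies (7) for $(\rho^\dagger,0)$. The right-hand side is then an affine minorant of $\mathcal L$ that is exact at $\theta$. So $\mathcal L^c(\theta)=\mathcal L(\theta)$, and $2\lambda(\rho^\dagger-\theta)$ is a subgradient of $\mathcal L^c$ at $\theta$. Both $\theta$ and $\theta_0$ then minimize the strictly convex function $\mathcal L^c+\lambda\|\cdot-\rho^\dagger\|^2$. Hence $\theta=\theta_0$, which contradicts the choice of $\theta_0$.

Since $\mathcal P$ is closed, it misses $\mathcal B\times[0,\alpha_0]$ for some ball $\mathcal B$ around $\rho^\dagger$ and some $\alpha_0>0$. ∎

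## G Proofs for Deep ReLU Networks

Call a hidden neuron *idle* if its incoming and outgoing weights vanish in the global model and in all local models. The next lemma adapts a classical sparsity argument (Rosset et al., 2007).

**Lemma 6.** *For any global minimum, there is a global minimum in which each user makes the same predictions on their own data, and each hidden layer has at most $m^{D-1}$ neurons that are not idle.*

*Proof.* We treat the layers $l=D-1,\dots,1$ in turn. Assume that layer $l+1$ has at most $m^{D-l-1}$ neurons that are not idle. This holds for the output layer, which has one neuron.

Given $t_1,\dots,t_k\ge0$, multiply the incoming and outgoing weights of neuron $j$ of layer $l$ by $\sqrt{t_j}$, in all $N+1$ models. The pre-activations of layer $l+1$ are linear in $(t_j)$. Keeping them unchanged, for each user on their own data, imposes at most $m^{D-l}$ linear equations. These hold when all $t_j=1$.

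The weight decay and regularization terms are affine in $(t_j)$ and nonnegative. Minimizing their sum under these equations is a feasible and bounded linear program. It has an optimal basic solution, with at most $m^{D-l}$ nonzero entries. This solution preserves the training predictions, does not increase the loss, and keeps idle neurons idle. ∎

*Proof of Theorem 5, data poisoning.* By Lemma 6, we may assume that each hidden layer has at least $m$ idle neurons. Let $r$ be the vector of honest errors $y-f_{\theta_h}(x)$, and assume that $r\ne0$.

We first interpolate $r$, as in Zhang et al. (2017). Order the honest inputs $x_i$ along a direction $w$ that separates them, and choose thresholds

$$\omega_1<w^\top x_1<\omega_2<w^\top x_2<\cdots.$$

The matrix with entries $\sigma(w^\top x_i-\omega_j)$ is triangular and invertible. Use these features as a first layer, followed by identity layers, and solve for the output weights. This gives a network of width at most $m$, with weights $V_1,\dots,V_D$, that equals $r$ on the honest inputs. It satisfies $\prod_l\|V_l\|\le C_1\|r\|$, where $C_1$ depends only on $D$ and the honest inputs.

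Rescaling the layers by positive factors with product one does not change this function. We can thus arrange that

$$a\|V_D\|^2=b\|V_l\|^2\le\big(ab^{D-1}C_1^2\|r\|^2\big)^{1/D}\qquad\text{for all }l<D.$$

Now place this network on the idle neurons. Honest users receive $V_1,\dots,V_D$. Strategic users receive $\mu V_1,\dots,\mu V_{D-1}$ and zero output weights. The global model receives the average.

The strategic users' predictions do not change, and the honest errors vanish. By optimality and Lemma 4,

$$\tfrac12\|r\|^2\le HD\big(ab^{D-1}C_1^2\|r\|^2\big)^{1/D}.$$

Hence $\|r\|^2\le C\,b\,a^{1/(D-1)}$, with $C=\big((2HD)^DC_1^2\big)^{1/(D-1)}$. The claim follows from $b\le\nu/\beta$. ∎

*Proof of Theorem 5, gradient attack.* Let $\kappa=\lambda/c$. Up to a constant, the local objective of user $h$ is their data loss plus $c\|\theta-\kappa\rho\|^2$. Let $Y_h$ be the data loss of the zero function, and let $Y=\max_hY_h$.

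Let every row of the first layer of $\rho^\dagger$ be $(0,\dots,0,-R)$, and let its other layers vanish. For $R$ large enough, every $\theta$ within distance $1+\sqrt{Y/c}$ of $\kappa\rho^\dagger$ has negative first-layer pre-activations on all honest inputs. The data loss of user $h$ is thus equal to $Y_h$ throughout this ball.

Let $\|\rho-\rho^\dagger\|\le1$. Comparing with $\kappa\rho$ shows that any local solution at $\rho$ lies within $\sqrt{Y/c}$ of $\kappa\rho$. It therefore lies in the ball, where the data loss is constant, and so it equals $\kappa\rho$. By the first paragraph of Appendix A, $\rho^\dagger$ is regular. Its local solution $\kappa\rho^\dagger$ has a zero output layer, and thus computes the zero function. ∎
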